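# Robust, Anonymous, Loop-Free Hop-by-Hop Routing Is Equal-Cost Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing protocols are usually designed by first choosing a path metric. We derive the metric from axioms that say nothing about how weights are compared. We consider loop-free, destination-based, hop-by-hop routing functions that are defined on all finite networks, may split traffic, and read link weights from an arbitrary set. Such a function is *robust* if a failure never takes traffic away from a surviving path, and *anonymous* if it ignores names.

We prove that every robust, anonymous function uses only optimal paths of one isotone, strictly increasing routing algebra, and that every such algebra yields a robust, anonymous function. If, in addition, the reverse of every route is a route, then all routes are shortest paths for additive lengths in an ordered abelian group. If the two directions also carry equal shares, then traffic is divided among shortest paths in proportion to a product of link factors. A link's factor depends only on its weight, unless the link ties with another path between its ends. Finally, for positive real weights, and without assuming anonymity, no robust function both varies continuously with the weights and drains avoidable links whose weight tends to infinity.

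## 1 Introduction

When many agents must pass information through a shared network, they need a rule telling each of them where to send it. The designer of that rule usually cares about its behaviour: information should arrive, forwarding should be simple, and a local failure should not disturb the whole system. Yet the design usually starts from a formula that scores paths. It is natural to ask whether rules of a quite different kind could behave equally well.

Lev, Tennenholtz and Zohar [14] proposed to settle such questions axiomatically. Their central axiom is **robustness**: a route changes after a failure only if it was hit. They characterize minimum spanning tree, shortest path and weakest link routing by adding, in each case, several axioms about the treatment of weights. This leaves open what robustness itself allows. They also leave schemes that split traffic to future work.

We address both questions. As in internet forwarding, each node acts only on a packet's destination, and forwarding must not create loops. A node may divide its traffic among several links in any proportions. A weight may be a number, a vector of delay and bandwidth, or a symbol with no numerical meaning, and the routing function may perform any computation on the whole network. We require the function to be defined on all finite networks, including those with parallel links. Except in the impossibility result, we also require **anonymity**, meaning that renaming nodes and links has no effect.

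In this model we obtain four results.

- **Routing algebras.** Every robust, anonymous routing function uses only optimal paths of a single isotone, strictly increasing routing algebra, which is the same for all networks. Conversely, every such algebra gives a robust, anonymous function. Traffic can therefore be split only among paths of equal cost.
- **Shortest path.** If the reverse of a route is always a route, the cost is additive, with link lengths in an ordered abelian group. The three algorithms of [14] correspond to three choices of lengths.
- **Product splitting.** If a path and its reverse carry equal shares, the share of a shortest path is proportional to a product of link factors. On networks in which no link ties with another path between its ends, the routing is determined by one length and one factor for each weight. If displaced traffic must be shared pro rata, this description is exact on all networks.
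- **Continuity.** With positive real weights, no robust function responds continuously to the weights while draining avoidable links that become arbitrarily heavy. A robust, continuous function that is also anonymous uses only minimum-hop paths.

After a review of related work, we present the model and the axioms. We then prove the four results in order, and show by examples that their hypotheses are needed.

## 2 Related Work

The closest work is [14], from which we take the question, the robustness axiom, and the method of reducing a network to two competing paths. Its routing functions return a tree and its weights are real. Its characterizations use scale invariance, monotonicity, and an axiom on the comparison of competing paths. Our three characterizations use none of these. They do use anonymity, which [14] does not assume.

The algebraic theory of routing starts with a metric and asks when it works. Gouda and Schneider [11] characterize the metrics that always admit a tree of optimal paths. Sobrinho [16, 17] relates isotonicity to optimality and monotonicity to convergence. This approach underlies metarouting [12] and the convergence theorems of Daggitt and Griffin [8]. Theorem 1 runs in the opposite direction: it starts from an arbitrary function and constructs the algebra.

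Archer and Tardos [1] derive path cost functions from axioms on truthful mechanisms that buy one path between two fixed nodes. Their costs need not be additive. Our idea of measuring a path against a parallel competitor is related to theirs. Bodwin [4] and Cizma and Linial [7] study path systems that are closed under subpaths, and show that these need not come from link lengths. Robustness appears under the name *stability* in work of Bodwin and Parter [5] on breaking ties among shortest paths.

For split traffic, robustness is the *regularity* condition of stochastic choice [3], applied to paths. It is weaker than Luce's choice axiom [15]. Cerreia-Vioglio et al. [6] show that Luce's axiom amounts to maximizing a preference and then breaking ties in proportion to fixed weights. Theorem 3 has the same two stages, but it does not assume Luce's axiom, and it determines the form of each stage. Product rules themselves are familiar from logit route choice [9, 10] and exponential traffic splitting [18].

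## 3 Setup

Fix a nonempty set $\Lambda$ of *weights*. A *network* $G=(V,E,W)$ is a finite connected undirected graph with a map $W:E\to\Lambda$. Parallel links are allowed and self-loops are not. A *subnetwork* is a connected subgraph with the inherited weights. Paths have a direction and repeat no node. The *word* of a path is its sequence of weights. Words are nonempty unless we say otherwise, and $\bar P$ is the reverse of $P$.

**Definition 1.** A *routing function* $f$ specifies, for every network, destination $d$ and node $v\ne d$, a probability distribution $p_d(v,\cdot)$ on the links at $v$. The links of positive probability, directed away from the nodes that use them, must contain no directed cycle. In particular, no link is used in both directions for one destination.

Set $p_d(d,\cdot)=0$. For a walk $P$, let $p_d(P)$ be the product of the forwarding probabilities along it. This is zero unless $P$ is a path. If $P$ is a path from $u$ to $d$, we write $f_G(P)=p_d(P)$, omitting $G$ when it is clear. This is the share of the traffic from $u$ to $d$ that follows $P$, and these shares sum to 1. We call $P$ a *route* if $f_G(P)>0$.

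Three families of routing functions will arise.

- *Equal-cost routing.* A *routing algebra* is a total preorder $\preceq$ on words, where $x\preceq y$ means that $x$ is at least as good as $y$. We require it to be *isotone* and *strictly increasing*: for every weight $a$,
$$x\preceq y\ \Rightarrow\ ax\preceq ay,\qquad\text{and}\qquad x\prec ax .$$
We write $x\sim y$ for equivalent words. A path is *optimal* if no path with the same ends has a better word. In the algebra's equal-cost routing, each node splits equally among the links that begin an optimal path, as in [13].

- *Shortest path.* A *length function* $\ell$ maps $\Lambda$ to the strictly positive elements of a totally ordered abelian group $\Gamma$. The length of a word or path is the sum of the lengths of its weights. Comparing lengths gives a routing algebra. A link is *tied* if another path between its ends has the same length.

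- *Product splitting.* Given $\ell$ and $c:\Lambda\to(0,\infty)$, let $c(P)=\prod_{e\in P}c(W(e))$. Let $Z(v,d)$ be the sum of $c(P)$ over shortest paths from $v$ to $d$, with $Z(d,d)=1$. Under $f^{\ell,c}$, if a link $e$ from $v$ to $u$ begins a shortest path to $d$, then $v$ uses it with probability $c(W(e))Z(u,d)/Z(v,d)$. Each shortest path $P$ from $v$ to $d$ thus carries the share $c(P)/Z(v,d)$.

The algorithms of [14] fit the second family. Let $\Lambda=(0,\infty)$. Taking $\Gamma=\mathbb R$ and $\ell(a)=a$ gives ordinary shortest paths. Next let $\Gamma$ be the free abelian group on $\Lambda$, let $\ell(a)$ be the generator $a$, and give each element the sign of the coefficient of its largest weight. With distinct weights, the shortest paths are then those of the minimum spanning tree. Indeed, the heaviest link in the symmetric difference of a tree path and a competing path is heaviest on a cycle, so it lies outside the tree. Using the smallest weight instead gives the maximum spanning tree, which is a weakest link tree.

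## 4 Axioms

The first axiom says that traffic whose path survives a failure need not be moved. For trees it is the axiom of [14], with the convention that nodes may fail as well as links.

**Axiom 1 (Robustness).** If $H$ is a subnetwork of $G$ and $P$ is a path in $H$, then $f_H(P)\ge f_G(P)$.

The second says that everything relevant about a link is recorded in its weight and its position.

**Axiom 2 (Anonymity).** If $\phi:G\to G'$ is a weight-preserving isomorphism, then $f_{G'}(\phi P)=f_G(P)$ for every path $P$.

Anonymity forces a split between perfectly symmetric alternatives. A protocol that breaks such ties by name should therefore be considered before that final step.

The next two axioms relate the two directions of a conversation. The second implies the first.

**Axiom 3 (Route Symmetry).** The reverse of a route is a route.

**Axiom 4 (Load Symmetry).** $f_G(\bar P)=f_G(P)$ for every path $P$.

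Robustness does not say where displaced traffic goes. The following stronger property, which is Luce's axiom for subnetworks, is assumed only in Corollary 1.

**Axiom 5 (Proportionality).** Suppose a subnetwork $H$ contains a route of $G$ from $u$ to $v$. Then, on the paths of $H$ from $u$ to $v$, $f_H$ is proportional to $f_G$.

The last two axioms concern $\Lambda=(0,\infty)$ and play no part in the characterizations. Monotonicity is a limiting form of the requirement in [14] that an avoidable link is dropped once it is heavy enough.

**Axiom 6 (Monotonicity).** Suppose $G-e$ is connected. If $W(e)\to\infty$ while the other weights stay fixed, then for every source and destination the share of traffic crossing $e$ tends to 0.

**Axiom 7 (Continuity).** On each fixed graph, every $f_G(P)$ is continuous in the weights.

## 5 Routing Algebras

**Theorem 1.** *For every robust, anonymous routing function (axioms 1–2) there is a routing algebra in which every route of every network is optimal. Conversely, the equal-cost routing of any routing algebra is a robust, anonymous routing function.*

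Robustness first tells us that idle parts of a network do not matter.

**Lemma 1.** *Let $f$ be robust. If a subnetwork $H$ of $G$ contains all routes from $u$ to $v$, then $f_H(P)=f_G(P)$ for every path $P$ of $H$ from $u$ to $v$.*

*Proof.* We have $f_H\ge f_G$ on these paths, and both sides sum to 1. ∎

A *two-terminal network* has a source and a distinct sink. Write $NK$ for the series composition of two such networks and $N\parallel K$ for their parallel composition. A word stands for a path with that word. Every source–sink path of $N\parallel K$ lies in $N$ or in $K$. We write
$$N\triangleleft K$$
if some route from source to sink in $N\parallel K$ lies in $N$. Under anonymity this relation depends only on isomorphism types, and $N\triangleleft N$ always holds.

The key observation is that an upstream node which sends traffic into a network must accept all of that network's routes. The next lemma does not use anonymity, since all the networks in it are subnetworks of $zN\parallel K$.

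**Lemma 2.** *Let $f$ be robust, let $N,K$ be two-terminal networks, and let $z$ be a nonempty path. Let $Q$ be any source–sink path of $N$, and let $P$ be a source–sink route of $N$. Then*
$$zQ\triangleleft K\quad\Longrightarrow\quad zN\triangleleft K\quad\Longrightarrow\quad zP\triangleleft K .$$

*Proof.* Let $G=zN\parallel K$, with source $s$ and sink $d$, and let $v$ be the source of $N$. If all routes of $G$ from $s$ to $d$ lie in $K$, Lemma 1 says that the same holds in $zQ\parallel K$. This proves the first implication.

Now suppose that a route of $G$ from $s$ to $d$ begins with $z$. The last link of $z$ is used towards $v$, so $v$ does not forward on it. Hence all routes of $G$ from $v$ to $d$ lie in $N$. By Lemma 1, $P$ is one of them. Since $p_d(z)>0$, the path $zP$ is a route of $G$. By robustness it remains a route in $zP\parallel K$. ∎

*Proof of Theorem 1.* Define $x\preceq y$ to mean that
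$$zy\triangleleft K\ \Longrightarrow\ zx\triangleleft K\qquad\text{for all nonempty words }z\text{ and all }K .$$
This relation is reflexive and transitive. Replacing $z$ by $za$ shows that it is isotone.

Suppose a route of a network has word $x$, and another path with the same ends has word $y$. Lemma 2, applied with that network as $N$, gives $x\preceq y$. So all routes are optimal. Since $x\parallel y$ has a route, any two words are comparable.

It remains to exclude $ax\preceq x$. Take $z=a$ and $K=ax$ in the definition. Since $ax\triangleleft ax$, we would obtain $aw\triangleleft w$ for $w=ax$. The network $aw\parallel w$ consists of a link $sv$ of weight $a$, with each of $s$ and $v$ joined to the sink by its own copy of $w$. The relation $aw\triangleleft w$ says that $s$ forwards on this link. By anonymity $v$ does too, which is a loop. Hence $x\prec ax$.

For the converse, fix a routing algebra, a network and a destination $d$. Let $x_v$ be the word of an optimal path from $v$, and let $x_d$ be empty. Consider a link $e$ from $v\neq d$ to $u$. We claim that
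$$x_v\preceq W(e)x_u,\quad\text{with equivalence exactly when } e \text{ begins an optimal path.}\tag{1}$$
If the chosen path from $u$ avoids $v$, then $W(e)x_u$ is the word of a path from $v$ that begins with $e$. If it visits $v$, a proper suffix of $W(e)x_u$ is the word of a path from $v$, so $x_v\prec W(e)x_u$. Finally, if $e$ begins an optimal path, isotonicity gives $W(e)x_u\preceq x_v$. Together these prove (1). We can now check the required properties.

- **No loops.** By (1), $x_u\prec x_v$ whenever $v$ forwards to $u\ne d$. By (1) and isotonicity, every route is optimal.
- **Robustness.** Suppose a route $P$ survives in a subnetwork. The nodes of $P$ keep their optimal values, and no other node's value improves. By (1), each node of $P$ keeps its link along $P$ and gains no new forwarding link. So the share of $P$ does not fall.
- **Anonymity.** The definition does not refer to names. ∎

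## 6 Shortest Path

**Theorem 2.** *For every robust, anonymous, route symmetric routing function (axioms 1–3) there is a length function $\ell$ such that, in every network:*

1. *every route is a shortest path;*
2. *every node on a shortest path from $u$ to $v$ lies on a route from $u$ to $v$;*
3. *every shortest path with no tied link is a route.*

*Conversely, the equal-cost routing of any length function satisfies axioms 1–3.*

**Lemma 3.** *Let $f$ be robust and route symmetric. Every subpath of a route is a route, and replacing it by any route with the same ends gives a route. Moreover, in the setting of Lemma 2, for every path $z'$,*
$$zQz'\triangleleft K\quad\Longrightarrow\quad zNz'\triangleleft K\quad\Longrightarrow\quad zPz'\triangleleft K .$$

*Proof.* The first assertion holds for suffixes by Definition 1, and hence for prefixes by route symmetry. Every subpath is a prefix of a suffix, so it holds in general.

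The first implication follows from Lemma 1 as before. For the second, let $zBz'$ be a route of $G=zNz'\parallel K$, and let $B'$ be any route of $G$ with the same ends as $B$. Then $zB'z'$ is a route, hence a path, so $B'$ lies in $N$. By Lemma 1, $P$ is a route of $G$. Thus $zPz'$ is a route of $G$, and robustness finishes the proof. ∎

*Proof of Theorem 2.* **Constructing the lengths.** In this proof, $x\preceq y$ means that
$$zyz'\triangleleft K\ \Longrightarrow\ zxz'\triangleleft K$$
for all nonempty $z$, all possibly empty $z'$, and all $K$. By Lemmas 2 and 3, the proof of Theorem 1 applies. So $\preceq$ is a total preorder, every route is optimal, and $x\prec ax$. The preorder is now preserved by concatenation on either side.

For weights $a,b$, one branch of $ab\parallel ba$ is a route. Its reverse is a route, and the automorphism that exchanges the terminals maps this reverse onto the other branch. Both branches are therefore routes, so $ab\sim ba$. It follows that every word is equivalent to all its rearrangements.

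Let $A$ be the free abelian group on $\Lambda$, and let $[x]\in A$ count the letters of $x$. Put
$$C=\{[y]-[x]: x\preceq y\}.$$
The set $C$ contains $0$, is closed under addition, and satisfies $C\cup(-C)=A$. Hence $\Gamma=A/(C\cap -C)$ is a totally ordered abelian group whose nonnegative elements are the image of $C$. Let $\ell(x)$ be the image of $[x]$. Then $x\preceq y$ implies $\ell(x)\le\ell(y)$. In the other direction,
$$\ell(x)\le\ell(y)\quad\Longrightarrow\quad z_0x\preceq z_0y\ \text{ for some word }z_0.\tag{2}$$
To see this, write $[y]-[x]=[y']-[x']$ with $x'\preceq y'$. Then $y'x\sim x'y\preceq y'y$.

If $\ell(a)\le0$, then (2) gives $z_0aa\preceq z_0a$ for some $z_0$. This contradicts $z_0a\prec az_0a\sim z_0aa$. So $\ell$ is a length function, and part 1 holds.

**Part 2.** Let $Y_1Y_2$ be a shortest path from $u$ to $v$ in $G$, divided at an inner node $m$, with word $y=y_1y_2$. Suppose no route from $u$ to $v$ visits $m$. Let $N$ be the union of these routes, with terminals $u,v$, and let $x$ be the word of one of them. By robustness, that path is also a route of $N$.

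Since $\ell(y)=\ell(x)$, (2) gives a word $z_0$ with $z_0y\preceq z_0x$. Put $z=az_0$ for any weight $a$. From $zN\triangleleft zN$, Lemma 2 gives $zx\triangleleft zN$. The definition of $\preceq$ then gives
$$zy\triangleleft zN.\tag{3}$$

Extend $G$ to $G'$ by adding a node $s$ and three new, internally disjoint paths:

- $L$, from $s$ to $u$, with word $z$;
- $Y_1'$, from $s$ to $m$, with word $zy_1$;
- $Y_2'$, from $m$ to $v$, with word $y_2$.

Some route of $G'$ from $s$ to $v$ visits $m$. Otherwise each such route consists of $L$ followed by a route lying in $G$. By robustness the latter is a route of $G$, so it lies in $N$. But $L\cup N\cup Y_1'\cup Y_2'$ is a copy of $zN\parallel zy$, and Lemma 1 would contradict (3).

Some route from $s$ to $m$ differs from $Y_1'$. Otherwise, by Lemma 1, only one branch of the symmetric network $LY_1\parallel Y_1'$ would be used. Likewise, some route from $m$ to $v$ differs from $Y_2'$.

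By Lemma 3, we may substitute these last two routes into a route from $s$ to $v$ through $m$. The result is a route, hence a path, that begins with $L$ and uses neither $Y_1'$ nor $Y_2'$. Its part after $L$ lies in $G$ and visits $m$. By robustness that part is a route of $G$, a contradiction.

**Part 3.** Use induction on the number of links. A single untied shortest link is the only shortest path between its ends, so it is a route by part 1. Divide a longer path at an inner node. Both pieces are routes by induction, and some route between the path's ends visits that node by part 2. Lemma 3 shows that the whole path is a route.

For the converse, robustness and anonymity follow from Theorem 1. The routes are exactly the shortest paths, which gives route symmetry. ∎

The general group is needed only to treat infinitely many networks at once. For finitely many weights and a bounded number of nodes, positive integer lengths suffice. The comparisons of path lengths, together with positivity, form a finite homogeneous system of equations and strict inequalities. If it had no rational solution, linear programming duality would give an integer combination of its constraints reading $0>0$. That is impossible, since the system is solvable in $\Gamma$.

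## 7 Product Splitting

**Theorem 3.** *Let $f$ be robust, anonymous and load symmetric (axioms 1, 2, 4), and let $\ell$ be given by Theorem 2. There is a function $c:\Lambda\to(0,\infty)$ with the following property. Every network $G$ has link factors $c_G(e)\ge0$, equal to $c(W(e))$ on all untied links, such that the traffic between any two nodes is divided among the shortest paths $P$ in proportion to $\prod_{e\in P}c_G(e)$.*

*In particular, $f$ agrees with $f^{\ell,c}$ on every network without tied links. Conversely, every $f^{\ell,c}$ satisfies axioms 1–5.*

The difficulty is that robustness gives only inequalities. It does not directly stop a third path from changing the ratio between two others. Lemmas 4–6 assume the hypotheses of the theorem.

**Lemma 4.** *Let $u,m,d$ be distinct, and let $\beta$ be the share of the traffic from $u$ to $d$ that visits $m$. Then $p_d(P)=\beta f(P)$ for every path $P$ from $u$ to $m$. Consequently, $f(PQ)=\beta f(P)f(Q)$ whenever $PQ$ is a path to $d$.*

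*Proof.* For every path $Q$ from $m$ to $d$,
$$p_d(P)f(Q)=p_d(PQ)=p_u(\bar Q\bar P)=p_u(\bar Q)f(P).$$
The middle equality is load symmetry if $PQ$ is a path, and reads $0=0$ otherwise. Summing over $Q$ gives $p_d(P)=\beta' f(P)$, with $\beta'$ independent of $P$. Summing over $P$ gives $\beta'=\beta$. ∎

Let $I(u,v)$ be the union of the shortest paths from $u$ to $v$. By Theorem 2 and Lemma 1, the traffic from $u$ to $v$ depends only on $I(u,v)$.

To handle parallel links, we group paths by their nodes. An *itinerary* is the node sequence of a shortest path. The shortest links between two consecutive nodes form a *bundle*, which we record as a nonempty finite multiset of weights of a common length. Let $\mathcal B$ be the set of all such multisets. Each itinerary has a word over $\mathcal B$. Such a word has a length, and it also stands for a two-terminal chain of bundles.

For an itinerary $P$, define $f(P)$ and $p_d(P)$ by summing over the shortest paths that follow it. Then $p_d$ is still multiplicative, and Lemma 4 still holds. An itinerary is *full* if no shortest path between two of its consecutive nodes has an inner node. Every itinerary can be refined to a full one. The induction used for part 3 of Theorem 2 shows that $f(P)>0$ for every full itinerary.

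The networks constructed below are *graded*: their nodes have heights in $\Gamma$, and each link's length is the difference between the heights of its ends. If a rising path joins two nodes of a graded network, the shortest paths between them are exactly the rising ones. For example, $I(u,v)$ is graded by distance from $u$.

For words $x,y$ over $\mathcal B$ with $\ell(x)=\ell(y)$ and at least two letters each, let $\rho(x,y)\in(0,\infty)$ be the ratio of the shares of $x$ and $y$ in $x\parallel y$.

**Lemma 5.** *Let $P,Q$ be full itineraries from $u$ to $v$ with no common inner node. Let $m$ and $r$ be inner nodes of $P$ and $Q$, respectively, that lie on no common shortest path from $u$ to $v$. Write the words of $P,Q$ as $x=x_1x_2$ and $y=y_1y_2$, divided at $m$ and $r$.*

*Extend $I(u,v)$ by a node $u'$ with new chains $x_1,y_1$ to $m,r$, and by a node $v'$ with new chains $x_2,y_2$ from $m,r$. For $i\in\{u,u'\}$ and $j\in\{v,v'\}$, let $P^{ij},Q^{ij}$ be the resulting copies of $P,Q$ from $i$ to $j$. These are full itineraries, and the ratios $\rho_{ij}=f(P^{ij})/f(Q^{ij})$ satisfy*
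$$\rho_{uv}\,\rho_{u'v'}=\rho_{uv'}\,\rho_{u'v}.\tag{4}$$
*In particular, if $P$ is the only itinerary from $u$ to $v$ through $m$, and $Q$ is the only one through $r$, then $f(P)/f(Q)=\rho(x,y)$.*

*Proof.* Give $u',v'$ the heights of $u,v$. The extension is graded, and no rising path joins $m$ and $r$. Listing the rising paths shows that $I(u,v)$ is unchanged and that
$$I(u,v')=I(u,m)x_2\cup I(u,r)y_2,\qquad I(u',v)=x_1I(m,v)\cup y_1I(r,v),\qquad I(u',v')=x\parallel y.\tag{5}$$
It also shows that all eight itineraries are full.

Add a node $t$ above $v$ and $v'$, joined to them by links of equal weight. This changes none of the four networks $I(i,j)$. Each $j$ lies on a shortest path from each $i$ to $t$, so it receives a positive share of that traffic by Theorem 2. Lemma 4 therefore gives
$$\rho_{ij}=p_t(P^{ij})/p_t(Q^{ij}).$$
Divide the two itineraries at $m$ and $r$. The right side becomes a factor depending only on $i$ times a factor depending only on $j$. This proves (4).

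Under the last hypothesis of the lemma, all three networks in (5) are copies of $x\parallel y$. Then (4) gives $\rho_{uv}=\rho(x,y)$. ∎

**Reminder 1** (Baer [2]). A homomorphism from a subgroup of an abelian group into a divisible abelian group extends to the whole group. The multiplicative group $(0,\infty)$ is divisible.

**Lemma 6.** *There is a function $c:\mathcal B\to(0,\infty)$ whose multiplicative extension to words satisfies $\rho(x,y)=c(x)/c(y)$.*

*Proof.* Apply the last assertion of Lemma 5 to each pair of branches of $x\parallel y\parallel w$. This gives
$$\rho(x,y)\rho(y,w)=\rho(x,w).\tag{6}$$

Next we show that, for every $b\in\mathcal B$,
$$\rho(bx,by)=\rho(x,y)=\rho(xb,yb).\tag{7}$$
Start with $x\parallel y$, with terminals $u,v$. Choose inner nodes $m,r$ dividing the branches as $x_1x_2$ and $y_1y_2$. Add a node $s$ below $u$. Join it to $u$ by $b$, to $m$ by a new chain $bx_1$, and to $r$ by a new chain $by_1$. Let $P',Q'$ be the itineraries from $s$ to $v$ through the two new chains.

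We have $I(s,m)=bx_1\parallel bx_1$, so the two itineraries from $s$ to $m$ have equal shares. By Lemma 4 they have equal values of $p_v$. Hence $f(P')=p_v(b)f(x)$, where $b$ denotes the step from $s$ to $u$. Similarly $f(Q')=p_v(b)f(y)$. It follows that $f(P')/f(Q')=\rho(x,y)$.

On the other hand, $P'$ and $Q'$ are the only itineraries from $s$ to $v$ through the first inner nodes of their new chains. So Lemma 5 gives $f(P')/f(Q')=\rho(bx,by)$. This proves the first equality in (7). The second follows because, by load symmetry, reversing both words preserves $\rho$.

Reversal also gives $\rho(bb',b'b)=\rho(b'b,bb')$. These numbers are reciprocal, so both equal 1. By (6) and (7), $\rho$ is unchanged when either word is rearranged.

Let $[x]$ count letters in the free abelian group on $\mathcal B$. If $[x]-[y]=[x']-[y']$, then
$$\rho(x,y)=\rho(xy',yy')=\rho(x'y,y'y)=\rho(x',y').$$
For any two pairs on which $\rho$ is defined, (6) and (7) also give
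$$\rho(xx',yy')=\rho(xx',yx')\,\rho(yx',yy')=\rho(x,y)\,\rho(x',y').$$
Every element of the kernel of $\ell$ in this group has the form $[x]-[y]$, with $x,y$ of at least two letters each. So $\rho$ defines a homomorphism from that kernel to $(0,\infty)$. Extend it by Reminder 1 to obtain $c$. ∎

*Proof of Theorem 3.* For a weight $a$, let $c(a)$ be the value of $c$ on the one-link bundle $\{a\}$.

**Full itineraries.** We claim that, in every network, any two full itineraries $P,Q$ from $u$ to $v$ satisfy
$$f(P)/f(Q)=c(P)/c(Q).\tag{8}$$
Let $\sigma(u,v)$ be the number of itineraries from $u$ to $v$. We use induction over all networks, first on $\sigma(u,v)$ and then on the number of nodes of $I(u,v)$. Assume $P\ne Q$, so that both have inner nodes.

*Case 1: $P$ and $Q$ share an inner node $m$.* By Lemma 4, the left side of (8) is the product of the corresponding ratios from $u$ to $m$ and from $m$ to $v$. Each of these pairs has at most $\sigma(u,v)$ itineraries and fewer nodes. Induction applies.

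*Case 2: some shortest path from $u$ to $v$ meets inner nodes of both.* Refine it to a full itinerary $X$. Apply Case 1 to $P,X$ and to $X,Q$.

*Case 3: neither holds.* If $\sigma(u,v)=2$, then $I(u,v)$ is the parallel composition of the two chains, and Lemma 6 applies.

Otherwise let $S$ be a third itinerary. Since $P$ and $Q$ are full, $S$ misses an inner node $m$ of $P$ and an inner node $r$ of $Q$. Apply Lemma 5 to these nodes. No itinerary from $u$ to $v$ visits both, and $S$ visits neither. So (5) gives
$$\sigma(u,v')=\sigma(u,m)+\sigma(u,r)\le\sigma(u,m)\sigma(m,v)+\sigma(u,r)\sigma(r,v)<\sigma(u,v).$$
Likewise $\sigma(u',v)<\sigma(u,v)$, and $\sigma(u',v')=2<\sigma(u,v)$. By induction, $\rho_{uv'}$, $\rho_{u'v}$ and $\rho_{u'v'}$ all equal $c(P)/c(Q)$. Now (4) proves (8).

**All shortest paths.** By (8), the number $Z_G(u,v)=c(R)/f(R)$ is the same for every full itinerary $R$ from $u$ to $v$. If a link $e$ is a shortest path between its ends $u,v$, define
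$$c_G(e)=Z_G(u,v)f(e).$$
By load symmetry this does not depend on the direction. If $e$ is untied, then $f(e)=1$ and $c_G(e)=c(W(e))$. The remaining links lie on no shortest path, and we give them the factor $c(W(e))$.

Let $P=e_1\cdots e_k$ be a shortest path from $u$ to $v$. Choose a full itinerary $R_i$ between the ends of each $e_i$. Then $R=R_1\cdots R_k$ is full. Applying Lemma 4 at the inner nodes of $P$ gives $f(P)=\kappa\prod_i f(e_i)$ and $f(R)=\kappa\prod_i f(R_i)$, with the same $\kappa$. Therefore
$$f(P)=f(R)\prod_i\frac{f(e_i)}{f(R_i)}=f(R)\prod_i\frac{c_G(e_i)}{c(R_i)}=\frac{\prod_i c_G(e_i)}{Z_G(u,v)},$$
as required.

It remains to check the axioms for $f^{\ell,c}$.

- **Proportionality and robustness.** If a shortest path survives in a subnetwork, the new shortest paths between its ends are exactly the surviving old ones. Their products are unchanged and the denominator does not grow.
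- **Anonymity and symmetry.** Lengths and products depend on neither names nor direction. ∎

Proportionality removes the exception for tied links.

**Corollary 1.** *A routing function is anonymous, load symmetric and proportional (axioms 2, 4, 5) if and only if it equals $f^{\ell,c}$ for some $\ell$ and $c$.*

*Proof.* One direction is part of Theorem 3. For the other, proportionality implies robustness, so Theorem 3 supplies $\ell$ and $c$.

Fix terminals $u,v$ in a network $G$, the word $x$ of a shortest path between them, and a weight $a$. Let $G'=aG\parallel R$, where $R$ is a new path with word $ax$. By part 2 of Theorem 2, $R$ is a route of $G'$.

For every shortest path $P$ of $G$ from $u$ to $v$, the cycle $aP\parallel R$ has no tied link, since each link is shorter than half the cycle. Theorem 3 and proportionality give
$$f_{G'}(aP)/f_{G'}(R)=c(a)c(P)/c(R).$$
The network $I(u,v)$ is the same in $G$ and $G'$, so $f_{G'}(aP)=p_v(a)f_G(P)$. Hence $f_G(P)$ is proportional to $c(P)$. ∎

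## 8 Continuity

One reason to split traffic is to let it move gradually when weights change, for example when they track congestion. This goal conflicts with robustness.

**Theorem 4.** *Let $\Lambda=(0,\infty)$.*

1. *No routing function is robust, monotone and continuous (axioms 1, 6, 7).*
2. *A robust, anonymous, continuous routing function (axioms 1, 2, 7) uses only paths with the minimum number of links.*

*Proof.* For part 1, take three nodes $s,v,d$, with destination $d$. Join $s$ to $v$ by a link of weight 1, join $s$ to $d$ by a link of weight $M$, and join $v$ to $d$ by parallel links $e_1,e_2$. Let $T_i$ be the triangle containing $e_i$. Let $A_i$ be the set of weights of $e_i$ for which $s$ forwards some traffic to $v$ in $T_i$.

By monotonicity we can fix $M$ so large that $1\in A_1\cap A_2$. When $e_i$ is heavy enough, monotonicity makes $v$ forward to $s$ in $T_i$, and then $s$ cannot forward to $v$. So $A_i$ is a nonempty proper subset of $(0,\infty)$, and it has a boundary point $b_i$ there.

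Consider $N=e_1\parallel e_2$ with weights $w_1,w_2$. Suppose $w_1\in A_1$ and $w_2\notin A_2$. Then $e_2$ is not a route of $N$ from $v$ to $d$, since otherwise Lemma 2 with $Q=e_1$ and $P=e_2$ would give $w_2\in A_2$. So $f_N(e_1)=1$. Symmetrically, $f_N(e_1)=0$ if $w_1\notin A_1$ and $w_2\in A_2$. The point $(b_1,b_2)$ is a limit of pairs of both kinds, which contradicts continuity.

For part 2, let $\preceq$ be the algebra of Theorem 1 and let $x\in\Lambda^k$. Both branches of $x\parallel x$ are routes. By continuity, both branches of $x\parallel x'$ are routes for all $x'$ near $x$, and so $x\sim x'$. The equivalence classes are thus open in the connected set $\Lambda^k$, so all words of $k$ letters are equivalent. Since $x\prec ax$, a word with more letters is strictly worse. ∎

## 9 Tightness of Axioms

**Theorem 5.** *For $\Lambda=(0,\infty)$, no axiom can be omitted from the hypotheses of Theorems 1–4 or Corollary 1.*

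*Proof.* For each axiom we give functions that satisfy the remaining hypotheses and violate the conclusion. A function whose routes are optimal in no routing algebra violates Theorems 1, 2 and 3 and Corollary 1 together.

- **Robustness.** Use $f^{\ell,c}$ with $c\equiv1$, taking $\ell\equiv1$ when the number of links is even and $\ell(a)=a$ when it is odd. This is anonymous and load symmetric. It uses both links of $(1)\parallel(3)$ and the first branch of $(1,1)\parallel(3)$. An algebra would need $(1,1)\preceq(3)\sim(1)$, which is impossible.

  For Theorem 4, let $D$ be ordinary distance to the destination. Let $v$ use a link $e$ to $u$ in proportion to $\max\{0,D(v)-D(u)\}/W(e)$. This is loop-free and anonymous. The normalizing sum is at least 1, and $D$ stays bounded as an avoidable link grows heavy. So the function is continuous and monotone, and it does not keep to minimum-hop paths.

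- **Anonymity.** Fix a linear order on link names, and route on the spanning tree built by Kruskal's algorithm in that order. This is robust, proportional, load symmetric and continuous. In a triangle with all weights equal to $a$, it uses a path with word $aa$ although a path with word $a$ is available.

- **Route symmetry.** Compare words by their number of letters and then by their last weight. This is a routing algebra. Its equal-cost routing uses only one branch of $(1,2)\parallel(2,1)$, contrary to part 2 of Theorem 2.

- **Load symmetry.** For the same algebra, divide traffic equally among all optimal paths. Since prepending a letter preserves strict comparisons, this is hop-by-hop: each link is used in proportion to the number of optimal paths it begins. The function is anonymous and proportional, and it again uses only one branch of $(1,2)\parallel(2,1)$.

  Route symmetry is not enough for Theorem 3 either. Equal-cost routing by hop count gives the shares $\frac14,\frac14,\frac12$ to the three paths of $a(aa\parallel aa)\parallel aaa$, which all have the same word.

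- **Proportionality.** Divide traffic equally among the minimum-hop node sequences, and within each step equally among the lightest parallel links. This is hop-by-hop, robust, anonymous and load symmetric. It uses both branches of $(1,1)\parallel(1,2)$ but only one link of $(1)\parallel(2)$, so it equals no $f^{\ell,c}$. The exception for tied links in Theorem 3 is therefore necessary.

- **Monotonicity and continuity.** Equal-cost routing by hop count is robust and continuous. Equal-cost routing by total weight is robust, anonymous and monotone. ∎

The two restrictions in Definition 1 matter as well. If sources could choose whole paths, they could divide traffic among all paths in proportion to $\prod_{e\in P}1/W(e)$. That rule satisfies all seven axioms. If loops were allowed, each node could forward on $e$ in proportion to $1/W(e)$. That random walk is robust, anonymous, monotone and continuous. Both rules use every path.

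## 10 Discussion

For loop-free hop-by-hop routing on arbitrary networks, a designer who wants robustness and anonymity has in effect already chosen a routing algebra. Route symmetry makes its costs additive, and load symmetry fixes the form of the splitting ratios. A designer who wants traffic to move smoothly away from heavy links must give up robustness, loop-freedom or forwarding by destination alone.

Several questions remain. Theorem 1 does not describe all the ways of dividing traffic among optimal paths, and Theorem 3 does not classify the possible factors on tied links. The characterizations also enlarge the network during their proofs, so they do not apply to a function defined only on the subnetworks of one fixed topology. Part 1 of Theorem 4 needs only three nodes, which suggests asking how small a topology can be and still force the other conclusions.
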